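# Identifiability for Multimodal Contrastive Learning: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning on paired modalities is often justified by a theorem of Daunhawer et al. (2023): smooth encoders that optimize alignment and entropy recover the shared content up to an invertible map. We show that this theorem is false as stated. With two or more content variables, every model that has an optimal pair of encoders also has an optimal pair that is many-to-one in the content. We then give a short proof of a corrected theorem for the same model and objective. Optimal encoders depend on content alone, and almost surely the connected components of their level sets are exactly the classes of observations with equal content. The published conclusion holds if and only if the level sets are almost surely connected. A Jacobian criterion involving only observed data selects the optimal encoders that satisfy this condition, whenever any do.

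## 1 Introduction

An image and its caption come from different mechanisms but describe a common scene. Contrastive learning uses such pairs to train one encoder per modality. Daunhawer et al. (2023, Theorem 1), building on von Kügelgen et al. (2021), state that optimal encoders keep all of the shared information and nothing else.

The published statement admits no proof, simpler or otherwise, because it is false. Optimal encoders do discard everything except content, but they can discard part of the content too. For two standard Gaussian content variables, we exhibit smooth optimal encoders whose output is independent of the sign of the second variable. **What we prove is therefore a corrected theorem**, together with a necessary and sufficient condition for the published conclusion.

The proof has two main ingredients. A single continuity argument removes style and modality-specific variables together, replacing two arguments by contradiction. A one-line comparison of volumes then gives local invertibility, replacing the cited global inversion result that causes the error.

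Sections 2 and 3 fix the objective and the model. Section 4 states the corrected results and Section 5 gives the counterexamples. Sections 6 and 7 cover earlier work and limitations. The remaining proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Identifiability

A transformation that preserves a distribution cannot be detected from that distribution. This is the classical obstacle to nonlinear identifiability (Hyvärinen and Pajunen, 1999). Block-identifiability tolerates such transformations when they are invertible, so the question is whether they must be.

Our tool for this question is the area formula (Evans and Gariepy, 1992, Section 3.3). For a $C^1$ map $h$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ and a Borel subset $B$ of its domain,

$$\int_B|\det Dh|=\int_{\mathbb R^n}\#\big(B\cap h^{-1}(y)\big)\,dy\ \ge\ |h(B)|. \tag{1}$$

Here $|h(B)|$ is Lebesgue measure. Equality holds if $h$ is injective on $B$.

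### 2.2 Contrastive learning

Let $n$ be the number of content variables and let $I=(0,1)^n$. An *encoder* is a smooth map $g_i:\mathcal X_i\to I$. The objective, called SymAlignMaxEnt by Daunhawer et al., is

$$\mathcal L(g_1,g_2)=\mathbb E\,\|g_1(x_1)-g_2(x_2)\|_2-\tfrac12\big(H(g_1(x_1))+H(g_2(x_2))\big), \tag{2}$$

where $H$ is differential entropy, equal to $-\infty$ for a law without a density. A *minimizer* is a pair of encoders attaining the infimum of $\mathcal L$.

On $I$, entropy is minus the Kullback–Leibler divergence from the uniform law. Hence $\mathcal L\ge0$, and

$$\mathcal L=0\iff g_1(x_1)=g_2(x_2)\text{ almost surely, and this variable is uniform on }I. \tag{3}$$

## 3 Generative process

We use the model of Daunhawer et al. (2023). Its assumptions are in force throughout.

### 3.1 Latent variable model

The latent vector $z=(c,s,m_1,m_2)$ consists of content, style and two modality-specific blocks. Its density $p_z=p_c\,p_{s|c}\,p_{m_1}p_{m_2}$ is smooth and almost everywhere positive on $\mathcal Z=\mathcal C\times\mathcal S\times\mathcal M_1\times\mathcal M_2$. The observations are

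$$x_1=f_1(c,s,m_1),\qquad x_2=f_2(\tilde c,\tilde s,m_2),$$

where each $f_i:\mathcal C\times\mathcal S\times\mathcal M_i\to\mathcal X_i\subseteq\mathbb R^{d_i}$ is a diffeomorphism.

We make two conventions explicit. First, the four factors of $\mathcal Z$ are connected open sets, as in von Kügelgen et al. (2021), who also require simple connectivity. Second, $p_c$ is continuous. The original proof uses more, namely that the Darmois map is smooth. This is the map formed by the successive conditional distribution functions of $c$, and its Jacobian determinant is $p_c$.

Write $\pi_i(x)=f_i^{-1}(x)_{1:n}$ for the content of an observation. Put $\mathcal C_+=\{p_c>0\}$, an open set of probability one.

### 3.2 Relation between modalities

**Assumption 1 (Content-invariance).** Almost surely $\tilde c=c$, and the law of $\tilde s$ given $z$ depends only on $s$.

**Assumption 2 (Style changes).** A set $A$ of style coordinates is drawn independently of $z$. Then $\tilde s_{A^c}=s_{A^c}$, and $\tilde s_A$ is drawn from a continuous density $q_A(\cdot\mid s_A)$. Every style coordinate belongs to an *admissible* set $A$: one that has positive probability, with $q_A$ smooth and $q_A(\cdot\mid s_A)$ positive near $s_A$ for every $s_A$.

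## 4 Identifiability results

**Definition 1 (Block-identifiability).** An encoder $g_i$ *block-identifies* content if $g_i(x_i)=h_i(c)$ almost surely, for a map $h_i$ that is injective on a set of probability one.

This is a weak reading of the original definition, which asks for an invertible $h_i$. Our counterexamples violate even this reading. Theorem 2 shows that, for minimizers, it implies a strong one.

The published theorem asserts that every minimizer block-identifies content. The following holds in its place.

**Theorem 1.** *A pair of encoders is a minimizer if and only if*

$$g_1=h\circ\pi_1\quad\text{and}\quad g_2=h\circ\pi_2$$

*for a smooth map $h:\mathcal C\to I$ such that $h(c)$ is uniform. Every minimizer has the following properties.*

*(i) $|\det Dh|\ge p_c$ on $\mathcal C$. In particular, $h$ is a local diffeomorphism on $\mathcal C_+$.*

*(ii) Let $x\in\mathcal X_i$ have content in $\mathcal C_+$. Then $x'\in\mathcal X_i$ has the same content as $x$ if and only if both lie in the same connected component of a level set of $g_i$.*

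Thus an optimal encoder, viewed as a function, determines which observations share their content. Its value alone may not, because a level set can have several components. The next result says that this is the only obstruction.

**Theorem 2.** *For a minimizer, the following are equivalent.*

*(a) The encoders block-identify content.*

*(b) $|\det Dh|=p_c$ on $\mathcal C$.*

*(c) The level set of $g_1$ through $x_1$ is almost surely connected.*

*(d) $h$ maps $\mathcal C_+$ diffeomorphically onto an open subset of $I$.*

There are two simple cases in which these conditions hold.

**Corollary 1.** *Suppose that $p_c>0$ everywhere on $\mathcal C$. A minimizer block-identifies content if $n=1$, or if $h:\mathcal C\to I$ is proper, meaning that preimages of compact sets are compact.*

The published conclusion can also be restored by breaking ties between minimizers. Let $Jg=\sqrt{\det(Dg\,Dg^\top)}$, with the derivative taken in an orthonormal basis of the tangent space of $\mathcal X_1$. Define

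$$\mathcal R(g_1)=\mathbb E\,[\arctan Jg_1(x_1)].$$

This quantity involves only the encoder and the distribution of the observations. The arctangent keeps it finite.

**Corollary 2.** *Suppose that some minimizer block-identifies content. Then the minimizers that do so are exactly those with the least value of $\mathcal R$.*

The hypothesis holds for nondegenerate Gaussian content, for example: whiten $c$ and apply the standard normal distribution function $\Phi$ to each coordinate.

## 5 Counterexamples

### 5.1 Two or more content variables

**Theorem 3.** *Let $n\ge2$. Every model that has a minimizer also has a minimizer in which neither encoder block-identifies content.*

*Proof.* Fix an integer $k\ge2$. For $u\in I$, put $r=\sqrt{-2\log u_1}$ and

$$T_k(u)=\big(\Phi(r\cos2\pi ku_2),\ \Phi(r\sin2\pi ku_2),\ u_3,\dots,u_n\big).$$

This is a smooth map $I\to I$. If $u$ is uniform, it stays uniform when $u_2$ is replaced by $ku_2\bmod1$. By the formula of Box and Muller (1958), the two arguments of $\Phi$ are then independent standard Gaussians, independent of $u_3,\dots,u_n$. So $T_k(u)$ is uniform.

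Let $h_0:\mathcal C\to I$ be smooth with $h_0(c)$ uniform, as provided by Theorem 1. By (3), the encoders $g_i=T_k\circ h_0\circ\pi_i$ have zero loss and form a minimizer.

If either block-identified content, $T_k\circ h_0$ would be injective on a set $G$ of probability one, which we may take to be $\sigma$-compact. Then $T_k$ would be injective on $h_0(G)$, which has full measure in $I$. But a set of full measure contains two points differing by $(0,1/k,0,\dots,0)$, and $T_k$ takes the same value at both. ∎

**An explicit instance.** The refutation does not depend on Theorem 1. Take $c\sim\mathcal N(0,\mathrm{Id}_2)$, and let $s,m_1,m_2,\xi$ be further independent standard Gaussians. Set

$$\tilde s=s+\xi,\qquad x_1=(c,s,m_1),\qquad x_2=2\,(c,\tilde s,m_2),\qquad h_0(c)=(\Phi(c_1),\Phi(c_2)).$$

Every hypothesis of the published theorem holds, with densities that are positive everywhere. The encoders $T_k\circ h_0\circ\pi_i$ attain the global minimum $\mathcal L=0$.

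Their output depends on $c_2$ only through the fractional part of $k\Phi(c_2)$, so it is independent of the integer part. For $k=2$, **the optimal representation is independent of the sign of $c_2$**. For general $k$, no predictor of $\Phi(c_2)$ from the representation has $R^2$ above $1/k^2$.

**Where the published proof fails.** Its last step invokes Proposition 5 of Zimmermann et al. (2021). That proposition concerns differentiable maps between simply connected oriented $C^1$ manifolds without boundary. It asserts that such a map is bijective if it carries a positive finite density to another one. The map $T_2:I\to I$ carries the uniform law to itself and is not injective. Corollary 1 shows that properness would exclude this example.

### 5.2 One content variable

Because the published hypotheses allow $p_c$ to vanish on a null set, the statement also fails for $n=1$. Keep the other variables as above, and take $\mathcal C=\mathbb R$ with

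$$p_c(c)\propto\exp\big(-c^2-(c^2-1)^{-2}\big),\qquad p_c(\pm1)=0.$$

Let $\psi(c)=c^3-3c$. The density of $\psi(c)$ is a sum of three terms $(p_c/|\psi'|)\circ\psi^{-1}$, one for each monotone branch, each extended by zero outside the range of its branch. Every derivative of such a term is $p_c$ times a rational function, evaluated at $\psi^{-1}(y)$. It therefore tends to zero at the finite endpoints of that range.

Hence the distribution function $F$ of $\psi(c)$ is smooth. It takes values in $(0,1)$ because $\psi(c)$ is unbounded in both directions. The smooth map $h=F\circ\psi$ makes $h(c)$ uniform and so gives a minimizer. Yet $h(0)=h(\sqrt3)$, and both points lie in $\mathcal C_+$. By Theorem 2, content is not block-identified.

## 6 Related work

**Multi-view identifiability.** The notion of block-identifiability and the three-step plan of our proof (optimal value, invariance, invertibility) come from von Kügelgen et al. (2021). Their Theorem 4.4 infers global invertibility from alignment and uniformity on a cube, as do Yao et al. (2024, Theorem 3.2) and Vo et al. (2026). Composition with $T_k$ preserves both properties, so the obstruction of Section 5.1 applies to these statements too.

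**Multimodal representation learning.** The closest work is the revised version of Cai et al. (2025). In a related model, their Theorem 4.1 shows that minimizers depend only on the shared block and are almost surely *locally* invertible. It assumes a smooth Darmois map and strictly positive perturbation densities. They also remark that separated latent states may receive the same representation.

We therefore claim neither the local conclusion nor that warning as new. Relative to their main text, on which this comparison is based, we add the counterexamples, the pointwise Jacobian bound, the global description by level sets, and the exact criteria for block-identifiability. We also dispense with the Darmois assumption.

**Classical ingredients.** Passing to components of level sets is the construction of Reeb (1946). The relation between Jacobians and information loss for piecewise injective maps is studied by Geiger and Kubin (2011).

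## 7 Discussion

**Implications and scope.** The claim that optimal encoders ignore style and modality-specific variables survives in full. The claim that their output retains all content needs one of the conditions in Theorem 2. Moreover, all minimizers induce the same joint law of $(g_1(x_1),g_2(x_2))$. No criterion that depends only on this law can separate the identifying minimizers from the others. This includes InfoNCE at any temperature and batch size, and it explains why Corollary 2 uses derivatives.

**Limitations and outlook.** Our results concern population optima over all smooth encoders. They do not say which optimum training finds, and they do not contradict the experiments of Daunhawer et al. Theorem 1 characterizes minimizers without asserting that one always exists. We have not tested $\mathcal R$ as a practical regularizer.

## 8 Conclusion

Alignment makes optimal encoders functions of content, and maximal entropy makes those functions locally invertible wherever the content density is positive. Together they identify content through the components of level sets. Block-identifiability holds precisely when those level sets are almost surely connected.

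## References

- Box, G. E. P. and Muller, M. E. (1958). A note on the generation of random normal deviates. *Annals of Mathematical Statistics*, 29:610–611.
- Cai, Y., Liu, Y., Gao, E., Jiang, T., Zhang, Z., van den Hengel, A., and Shi, J. Q. (2025). On the value of cross-modal misalignment in multimodal representation learning. arXiv:2504.10143, revised version.
- Daunhawer, I., Bizeul, A., Palumbo, E., Marx, A., and Vogt, J. E. (2023). Identifiability results for multimodal contrastive learning. *ICLR*. arXiv:2303.09166.
- Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Geiger, B. C. and Kubin, G. (2011). On the information loss in memoryless systems: The multivariate case. arXiv:1109.4856.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439.
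- Lee, J. M. (2013). *Introduction to Smooth Manifolds*, 2nd edition. Springer.
- Reeb, G. (1946). Sur les points singuliers d'une forme de Pfaff complètement intégrable ou d'une fonction numérique. *C. R. Acad. Sci. Paris*, 222:847–849.
- Vo, H., Martínez-García, M., Fischer, J., and Valera, I. (2026). Aligned, yet distinct: Shared–private factorization of multimodal representations with formal guarantees. arXiv:2611.36054.
- von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M., and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*. arXiv:2106.04619.
- Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G., von Kügelgen, J., and Locatello, F. (2024). Multi-view causal representation learning with partial observability. *ICLR*. arXiv:2311.04056.
- Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M., and Brendel, W. (2021). Contrastive learning inverts the data generating process. *ICML*. arXiv:2102.08850.

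## Appendix A: Theory

### A.1 Proof of Theorem 1

Encoders of the stated form have zero loss by (3), so they are minimizers. Conversely, let $(g_1,g_2)$ be a minimizer.

**Step 1.** For smooth $h:\mathcal C\to I$, the pair $(h\circ\pi_1,h\circ\pi_2)$ has loss $-H(h(c))$. This is zero for the Darmois map when that map is smooth, as the original proof supposes. In general it can be made arbitrarily small, by Lemma 1 below. Thus $\mathcal L(g_1,g_2)=0$, and by (3) the two encodings are almost surely equal and uniform.

**Step 2.** Put $F_i=g_i\circ f_i$ and fix an admissible $A$. If there is no style, take $A=\varnothing$ and omit $t$ below. The set

$$U=\{(z,t): z\in\mathcal Z,\ (t,s_{A^c})\in\mathcal S,\ q_A(t\mid s_A)>0\}$$

is open and contains $(z,s_A)$ for every $z\in\mathcal Z$. Given $A$, the pair $(z,\tilde s_A)$ has density $p_z(z)\,q_A(t\mid s_A)$, which is positive almost everywhere on $U$. Hence

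$$F_1(c,s,m_1)=F_2\big(c,(t,s_{A^c}),m_2\big) \tag{4}$$

holds almost everywhere on $U$, and by continuity everywhere on $U$.

Setting $t=s_A$ gives $F_1(c,s,m_1)=F_2(c,s,m_2)$ on all of $\mathcal Z$. Both sides therefore equal one smooth function $F(c,s)$. Differentiating (4) in $t$ at $t=s_A$ gives $\partial F/\partial s_l=0$ for every $l\in A$. The admissible sets cover all style coordinates and $\mathcal S$ is connected, so $F(c,s)=h(c)$. Thus $g_i=h\circ\pi_i$, and $h(c)$ is uniform by Step 1.

**Step 3.** For every closed ball $B\subset\mathcal C$, uniformity and (1) give

$$\int_Bp_c=\mathbb P(c\in B)\le\mathbb P\big(h(c)\in h(B)\big)=|h(B)|\le\int_B|\det Dh|. \tag{5}$$

Dividing by $|B|$ and shrinking $B$ to a point gives $p_c\le|\det Dh|$. With the inverse function theorem, this proves (i).

The level sets of $g_i$ are

$$g_i^{-1}(y)=f_i\big(h^{-1}(y)\times\mathcal S\times\mathcal M_i\big). \tag{6}$$

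By (i), each $c\in\mathcal C_+$ is isolated in $h^{-1}(h(c))$. So the connected set $f_i(\{c\}\times\mathcal S\times\mathcal M_i)$ is open and closed in its level set, and is a component of it. This proves (ii). ∎

### A.2 Proof of Theorem 2

**(a) ⇒ (b).** The map $h$ is injective on a Borel set $G$ of probability one. For Borel $B\subseteq G$, both inequalities in (5) are equalities. Hence $|\det Dh|=p_c$ almost everywhere on $G$. The set $\mathcal C\setminus G$ is Lebesgue-null and both functions are continuous, which gives (b).

**(b) ⇒ (c) and (d).** Let $N(y)=\#h^{-1}(y)$. By (1), $\int_IN=1$. Since $h(c)$ is uniform, $N\ge1$ almost everywhere, so $N=1$ almost everywhere. Thus $N(h(c))=1$ almost surely, and (6) gives (c).

If two distinct points of $\mathcal C_+$ had the same image, Theorem 1(i) would give $N\ge2$ on a neighborhood of that image. So $h$ is an injective local diffeomorphism on $\mathcal C_+$, which is (d).

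**(c) or (d) ⇒ (a).** Under (c), Theorem 1(ii) gives $h^{-1}(h(c))=\{c\}$ almost surely. Under (d), $h$ is injective on $\mathcal C_+$. In both cases $h$ is injective on a set of probability one. ∎

### A.3 Proofs of the corollaries

*Corollary 1.* By Theorem 1(i), $h$ is a local diffeomorphism on the connected set $\mathcal C$. If $n=1$, it is strictly monotone. For the second case, a proper local diffeomorphism between connected manifolds is a covering map (Lee, 2013, Proposition 4.46). Since $I$ is simply connected, the covering has one sheet. ∎

*Corollary 2.* The map $\pi_1$ is a submersion, so $J\pi_1>0$. For every minimizer, the chain rule and Theorem 1(i) give

$$Jg_1(x_1)=|\det Dh(c)|\,J\pi_1(x_1)\ \ge\ p_c(c)\,J\pi_1(x_1).$$

The right side does not depend on the encoders. Taking arctangents and expectations gives a common lower bound for $\mathcal R$. By Theorem 2(b), a minimizer attains this bound exactly when it block-identifies content, and by hypothesis one does. ∎

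### A.4 The infimum of the objective

This subsection is needed only when the Darmois map is not smooth, a case the original proof overlooks. For example, $p_c\propto\exp(-c_1^2-c_1^2c_2^4)$ is smooth and positive on $\mathbb R^2$. Its first marginal is proportional to $|c_1|^{-1/2}e^{-c_1^2}$, so the first coordinate of the Darmois map is not differentiable at $c_1=0$.

**Lemma 1.** *If $c$ has a continuous density on an open set $\mathcal C\subseteq\mathbb R^n$, then the supremum of $H(h(c))$ over smooth maps $h:\mathcal C\to I$ is zero.*

*Proof.* Translate $I$ to $K=(-\frac12,\frac12)^n$ and fix $\varepsilon>0$. Tile $\mathcal C$ by a locally finite family of closed cubes, using Whitney cubes, or the unit grid if $\mathcal C=\mathbb R^n$. Subdivide the $j$-th cube until the upper Riemann sum of $p_c$ on it exceeds the integral by at most $2^{-j}\varepsilon$. The resulting cubes $Q$ satisfy $\sum_Q|Q|\max_Qp_c\le1+\varepsilon$.

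Let $u\in K$ be the position of $c$ within its cube, rescaled to $K$. Its density is at most $1+\varepsilon$, so $H(u)\ge-\log(1+\varepsilon)$. It remains to remove the jumps of $u$ at the faces of the cubes.

For $\delta>0$, define on $K$

$$V(u)=\sum_j\big(\tfrac14-u_j^2\big)^{-1/2},\qquad W(u)=u\cdot\nabla V(u)=\sum_ju_j^2\big(\tfrac14-u_j^2\big)^{-3/2},\qquad\beta(u)=e^{-\delta V(u)}u.$$

Each derivative of $V$ is bounded by a polynomial in $V$, so $\beta$ and all its derivatives tend to zero at $\partial K$. Thus $h(c)=\beta(u)$, extended by zero on the faces, is a smooth map $\mathcal C\to K$.

We have $\det D\beta=e^{-n\delta V}(1-\delta W)$. The map $\beta$ preserves rays from the origin and has radial derivative $e^{-\delta V}(1-\delta W)$, and $W$ increases strictly along each ray. Hence $\beta$ is a diffeomorphism onto its image on each of the sets $\{\delta W<1\}$ and $\{\delta W>1\}$. The rest of $K$ is null.

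Let $b$ be the indicator of $\delta W(u)>1$, with Shannon entropy $H(b)$, and put $\lambda(t)=\max\{0,-\log|1-t|\}$. Conditioning on $b$ does not increase entropy, and $H(u\mid b)=H(u)-H(b)$. Changing variables on each of the two sets therefore gives

$$H(h(c))\ \ge\ H(u)-H(b)-n\delta\,\mathbb EV(u)-\mathbb E\lambda(\delta W(u)).$$

As $\delta\to0$, we have $\mathbb P(b=1)\to0$ and so $H(b)\to0$. Also $\delta\,\mathbb EV(u)\to0$, because $V$ is integrable and $u$ has bounded density. Finally, $W(u)>0$ almost surely, so Tonelli's theorem gives

$$\int_0^\infty\mathbb E\lambda(\delta W(u))\,\frac{d\delta}{\delta}=\int_0^2\lambda(t)\,\frac{dt}{t}<\infty.$$

Since $1/\delta$ is not integrable at zero, $\mathbb E\lambda(\delta W(u))\to0$ along some sequence $\delta\to0$. The supremum is thus at least $-\log(1+\varepsilon)$ for every $\varepsilon>0$. It is at most zero by Section 2.2. ∎
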